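\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}

\title{\bf A Short Proof of Fluid-Scale Optimality for Appointment Scheduling with Unpunctual Patients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single-server clinic whose patients deviate independently from their appointment times. Lipscomb, Liu and Kulkarni showed that, under heavy traffic scaling and a piecewise continuity condition on the unpunctuality distribution, a fluid control problem (FCP) asymptotically bounds the expected profit of every schedule, and that the quantiles of an optimal fluid control attain the bound. We give a short, elementary proof under the same assumptions. An exact identity writes the expected profit as the mean of a concave functional of the arriving work. The upper bound then follows from Jensen's inequality, and its attainment from a Riemann sum and a variance estimate at fixed times. No functional limit theorem is used, and the number of booked patients is unrestricted. We let the FCP book a block of patients at the opening time, and show that this matters only in a degenerate case, where the theorem can otherwise fail.
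\end{abstract}

\section{Introduction}\label{sec:intro}

An appointment schedule must balance the revenue from seeing patients against their waiting and against the doctor's idleness and overtime. When patients are unpunctual, they need not arrive in the order in which they were booked, and exact optimization becomes very hard. Lipscomb, Liu and Kulkarni \cite{LLK} approximate this queueing control problem (QCP) by a deterministic fluid control problem (FCP). Their main result \cite[Theorem 4.16]{LLK} concerns a sequence of clinics whose service rate, idleness cost and overtime cost grow proportionally, with an unpunctuality distribution that is piecewise continuous in the appointment time. It says that in the limit no schedule beats the FCP, and that a schedule read off from an optimal fluid control matches it.

The proof in \cite{LLK} goes through limits of processes. It proves a Glivenko--Cantelli theorem for the triangular array of arrival times and combines it with the functional law of large numbers for renewal processes. It then applies the Skorokhod map before and after closing time, treats the overtime by a law of large numbers for random sums, and passes to expectations by uniform integrability. For the upper bound these steps are repeated along an arbitrary sequence of schedules.

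In this work, we take expectations first, and we count work instead of patients. The proof has three steps.
\begin{enumerate}
\item[(1)] Computing the area under the workload patient by patient removes the queue length from the objective, with no error term (Lemma \ref{lm:work}).
\item[(2)] What remains is concave in the arriving work, and the mean arriving work of any schedule is feasible for the FCP. The upper bound therefore needs no law of large numbers and no growth condition on the number of patients.
\item[(3)] The idle time is controlled by the $L^1$ distance between monotone inputs (Lemma \ref{lm:idle}). For the proposed schedule it is thus enough to compute a mean and a variance at each fixed time.
\end{enumerate}
The result is Theorem \ref{th:main}. Its proof uses nothing from \cite{LLK} beyond the definitions, and no tool deeper than dominated convergence. Proposition \ref{prop:zero}, which the proof does not need, settles a discrepancy in \cite{LLK} about appointments at time $0$.

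\section{Brief Literature Review}\label{sec:lit}

Fluid and diffusion limits for queues with finitely many independent arrivals, including perturbed appointments, are developed in \cite{HJW} by extending the Glivenko--Cantelli and Donsker theorems to triangular arrays. In \cite{AAH}, the authors find asymptotically optimal schedules for punctual customers with no-shows; their fluid analysis also starts from functional laws of large numbers and the Skorokhod map. Recently, \cite{DM} obtains large deviations for unpunctual arrivals under a fixed, equally spaced schedule.

The ideas that we combine are classical. The formula for the idle time in terms of the arriving work can be found in \cite{Benes}. The area computation in Lemma \ref{lm:work} is a finite-horizon form of Brumelle's formula \cite{Brumelle}. Fluid models are used as lower bounds on expected congestion in \cite{AJK,JK}. Bounding a control problem by Jensen's inequality and attaining the bound by a variance estimate is a familiar pattern in revenue management \cite{GvR}. Lemma \ref{lm:idle} is a variant of the standard bound on the squared L\'evy distance between distribution functions by their $L^1$ distance.

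The closest work is \cite{LLK}. The model, the FCP, the schedule and the theorem are due to its authors, and theirs is the only earlier proof that we know of. Our contribution is the shorter argument.

\section{Queueing Model}\label{sec:model}

The clinic is open during $[0,T]$. A \emph{schedule} $\mathbf a$ consists of an integer $m\ge0$ and deterministic times $0\le a_1\le\dots\le a_m\le T$. Patient $k$ arrives at $T_k=a_k+U_k$, where $U_k$ has distribution function $F(\cdot,a_k)$, and is admitted if $T_k\le T$. The service times $\nu_k\ge 0$ are identically distributed with mean $1/\mu$ and standard deviation $\sigma$. All the variables $U_k,\nu_k$ are independent. One doctor starts at time $0$ and serves the admitted patients in order of arrival, with ties broken by index, never idling while a patient is present. Numbering the service times in order of service would give the same law.

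Let $N$ be the number of admitted patients and $Q(t)$ the number in the system at time $t$. Let $I(t)=\int_0^t1_{\{Q(s)=0\}}ds$ be the idle time and $O=\inf\{t\ge T:Q(t)=0\}-T$ the overtime. Given a reward $r$ and cost rates $c_w,c_i,c_o$, the QCP is to maximize
\begin{equation}\label{eq:qcp}
\cJ(\mathbf a)=\EE\Big[rN-c_w\int_0^\infty Q(t)\,dt-c_iI(T)-c_oO\Big].
\end{equation}

We rewrite \eqref{eq:qcp} in terms of the arriving work
\begin{equation}\label{eq:X}
X(t)=\sum_{k=1}^m\nu_k1_{\{T_k\le t\}},\qquad\text{whose mean is}\qquad
\EE X(t)=\frac1\mu\sum_{k=1}^mF(t-a_k,a_k).
\end{equation}
Let $\cX$ be the set of nonnegative, nondecreasing, right-continuous functions on $[0,T]$. For $x\in\cX$ put
\[
i_x(t)=\sup_{0\le s\le t}\,(s-x(s))^+,\qquad w_x(t)=x(t)-t+i_x(t).
\]
These are the idle time and the workload of a unit-rate server with input $x$. Directly from the definition,
\begin{equation}\label{eq:bounds}
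0\le i_x(t)\le t,\qquad (x(t)-t)^+\le w_x(t)\le x(t).
\end{equation}
For $\theta=(\theta_0,\theta_1,\theta_2,\theta_3)\in\RR^4$ define
\begin{equation}\label{eq:Lambda}
\Lambda(x;\theta)=\theta_0\,x(T)-\theta_1\Big(\int_0^Tw_x(t)\,dt+\frac{w_x(T)^2}{2}\Big)-\theta_2\,i_x(T)-\theta_3\,w_x(T).
\end{equation}

\begin{lemma}[Workload form of the profit]\label{lm:work}
For every schedule, $\cJ(\mathbf a)=\EE\,\Lambda(X;\theta)$, where
\[
\theta=\Big(r\mu+\frac{c_w}{2}(\mu^2\sigma^2-1),\ c_w\mu,\ c_i,\ c_o\Big).
\]
\end{lemma}

\section{Asymptotic Framework}\label{sec:asymp}

We now take a sequence of clinics with common $T$ and $F$, and mark the quantities of the $n$th clinic with a superscript $n$. The following hypotheses are Assumptions 4.1(ii), 4.3 and 4.5 of \cite{LLK}.

\begin{assumption}[Scaling]\label{as:scale}
As $n\to\infty$,
\[
\Big(\frac{\mu^n}{n},\ n\sigma^n,\ r^n,\ c_w^n,\ \frac{c_i^n}{n},\ \frac{c_o^n}{n}\Big)\to(\bar\mu,\bar\sigma,\bar r,\bar c_w,\bar c_i,\bar c_o)\in(0,\infty)^6.
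\]
\end{assumption}

\begin{assumption}[Unpunctuality]\label{as:F}
There is a finite partition of $[0,T]$ into intervals $[0,\tau_1)$, $[\tau_1,\tau_2),\dots,[\tau_{L-1},T]$ such that $\sup_{t\in\RR}|F(t,a)-F(t,a')|\to0$ as $|a-a'|\to0$ with $a,a'$ in the same interval.
\end{assumption}

The fluid-scaled profit is $\bar\cJ^n=\cJ^n/n$. Since $\mu^n\sigma^n$ is bounded, Lemma \ref{lm:work} gives vectors $\theta^n$, not depending on the schedule, such that
\begin{equation}\label{eq:scaled}
\bar\cJ^n(\mathbf a^n)=\EE\,\Lambda(X^n;\theta^n),\qquad
\theta^n\to\bar\theta:=(\bar r\bar\mu,\ \bar c_w\bar\mu,\ \bar c_i,\ \bar c_o).
\end{equation}
Section \ref{se:fluid} states the two properties of $\Lambda$ that we need, Section \ref{se:FCP} defines the FCP, and Section \ref{se:AO} contains the theorem.

\subsection{Fluid Bounds and Limits}\label{se:fluid}

\begin{lemma}\label{lm:fluid}
Let $Y,Y^1,Y^2,\dots$ be processes with paths in $\cX$ whose values at $T$ are square integrable.
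\begin{itemize}
\item[\rm(i)] If $\theta_1,\theta_2,\theta_3\ge0$, then $\EE\,\Lambda(Y;\theta)\le\Lambda(\EE Y;\theta)$.
\item[\rm(ii)] Let $x\in\cX$, and suppose that $\EE|Y^n(t)-x(t)|^2\to0$ for $t=T$ and for almost every $t\in[0,T]$. If $\theta^n\to\theta$, then $\EE\,\Lambda(Y^n;\theta^n)\to\Lambda(x;\theta)$.
\end{itemize}
\end{lemma}

\subsection{Fluid Control Problem (FCP)}\label{se:FCP}

An \emph{appointment profile} is a function $A\in\cX$. We identify it with the finite measure that gives mass $A(t)$ to $[0,t]$, so that $A(0)$ is the amount booked at the opening time. Its fluid arrivals are
\[
H_A(t)=\int_{[0,T]}F(t-s,s)\,dA(s),\qquad t\in[0,T].
\]
The integrand is measurable by Lemma \ref{lm:riemann}, and $H_A\in\cX$ by dominated convergence. As in \cite[Proposition 4.6]{LLK}, the fluid idle time and queue length on $[0,T]$ are
\[
i(t)=\frac1{\bar\mu}\sup_{0\le s\le t}(\bar\mu s-H_A(s))^+,\qquad q(t)=H_A(t)-\bar\mu t+\bar\mu\, i(t),
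\]
and $q(t)=(q(T)-\bar\mu(t-T))^+$ for $t>T$.

\begin{definition}[FCP]\label{df:fcp}
The FCP is to maximize
\[
J(A)=\bar rH_A(T)-\bar c_w\int_0^\infty q(t)\,dt-\bar c_i\,i(T)-\bar c_o\frac{q(T)}{\bar\mu}
\]
over appointment profiles. Its value is $J^*=\sup_AJ(A)$.
\end{definition}

With $x=H_A/\bar\mu$ we have $i=i_x$ and $q=\bar\mu w_x$ on $[0,T]$, and $\int_T^\infty q(t)\,dt=\bar\mu w_x(T)^2/2$. Hence
\begin{equation}\label{eq:JA}
J(A)=\Lambda(H_A/\bar\mu;\bar\theta).
\end{equation}

\subsection{Asymptotically Optimal Schedules}\label{se:AO}

Given a profile $A$, let $\mathbf a^n(A)$ be the schedule with $m^n=\lfloor nA(T)\rfloor$ patients booked at the times
\begin{equation}\label{eq:policy}
a^n_k=G(k/m^n),\quad 1\le k\le m^n,\qquad\text{where}\quad G(u)=\inf\{t\in[0,T]:A(t)\ge uA(T)\}.
\end{equation}
For an optimal profile this is the schedule proposed in \cite{LLK}.

\begin{theorem}[Asymptotic optimality]\label{th:main}
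Under Assumptions \ref{as:scale} and \ref{as:F}, $J^*$ is finite and the following hold.
\begin{itemize}
\item[\rm(i)] For every profile $A$, $\bar\cJ^n(\mathbf a^n(A))\to J(A)$. In particular, if $A^*$ is optimal for the FCP, then
\[
\lim_{n\to\infty}\bar\cJ^n(\mathbf a^n(A^*))=J^*.
\]
\item[\rm(ii)] For every sequence of schedules $\mathbf a^n$, with any numbers of patients,
\[
\limsup_{n\to\infty}\bar\cJ^n(\mathbf a^n)\le J^*.
\]
\end{itemize}
\end{theorem}

One convention needs comment. Definition 4.10 of \cite{LLK} is printed with the constraint $A(0)=0$, although schedules may book patients at time $0$ and the proof there treats their profiles as feasible. We have read the constraint as $A(0-)=0$. To compare the two readings, let $J_0^*=\sup\{J(A):A(0)=0\}$.

\begin{proposition}\label{prop:zero}
Under Assumptions \ref{as:scale} and \ref{as:F}, $J_0^*=J^*$ if $F(\cdot,0)$ is continuous at $T$. On the other hand, $J_0^*<J^*$ if $F(t,a)=1_{\{t\ge T\}}$ for all $a$ and $\bar r\bar\mu>\bar c_o$.
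\end{proposition}

Thus the values agree unless a patient booked at the opening time can arrive exactly at the closing time with positive probability. Part (i) of the theorem covers profiles with $A(0)=0$ in any case. It also shows that (ii) is false with $J_0^*$ in place of $J^*$ whenever $J_0^*<J^*$. So Theorem \ref{th:main} yields the literal statement of \cite{LLK} in every case in which that statement is true.

\section{Conclusion}\label{sec:conclusion}

Written in terms of work, the QCP and the FCP evaluate the same concave functional, one at a random input and the other at a deterministic input, with coefficients that agree in the limit. Under Assumptions \ref{as:scale} and \ref{as:F}, fluid-scale optimality then reduces to first and second moments at fixed times. The argument bypasses the almost sure process limits of \cite{LLK} and does not reprove them. We have also not treated the convergence rate obtained there under further hypotheses.

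\appendix

\section{Mathematical Pre-requisites}

We need two deterministic facts.

\begin{lemma}\label{lm:idle}
For $x,y\in\cX$ and $t\in[0,T]$, we have $|i_x(t)-i_y(t)|^2\le2\int_0^T|x(u)-y(u)|\,du$.
\end{lemma}

\begin{proof}
By symmetry assume $i_x(t)>i_y(t)$. Take any $s\le t$ with $d:=s-x(s)-i_y(t)>0$, and note that $d\le s$. For $u\in[s-d,s]$ we have $y(u)\ge u-i_y(t)$ and $x(u)\le x(s)$, so $y(u)-x(u)\ge d-(s-u)$. Integrating over $[s-d,s]$ gives $d^2/2\le\int_0^T|x-y|$. The supremum of $d$ over such $s$ is $i_x(t)-i_y(t)$.
\end{proof}

\begin{lemma}\label{lm:riemann}
Under Assumption \ref{as:F}, for each $t$ the function $f_t(s)=F(t-s,s)$ is Borel on $[0,T]$, and $f_t\circ G$ is Riemann integrable for every nondecreasing $G:[0,1]\to[0,T]$.
\end{lemma}

\begin{proof}
Given $\epsilon>0$, split $[0,T]$ into finitely many intervals $B_j$, with points $s_j\in B_j$, such that $|f_t(s)-F(t-s,s_j)|\le\epsilon$ on $B_j$. Each function $s\mapsto F(t-s,s_j)$ is monotone and each $G^{-1}(B_j)$ is an interval. So both $f_t$ and $f_t\circ G$ are uniform limits of bounded, piecewise monotone functions.
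\end{proof}

\section{Mathematical Proofs}

\begin{proof}[Proof of Lemma \ref{lm:work}]
For $t\ge0$ let $W(t)$ be the total remaining service time of the patients in the system. On $[0,T]$ we have $W(t)=X(t)-t+I(t)$. We first check that $I=i_X$ there. Since $W\ge0$, we have $I(t)\ge I(s)\ge(s-X(s))^+$ for $s\le t$, so $I(t)\ge i_X(t)$. Conversely, suppose $I(t)>0$, so that $Z=\{s\in[0,t]:Q(s)=0\}$ is nonempty. Since $I$ is continuous and is constant on $[\sup Z,t]$, and $W=0$ on $Z$,
\[
I(t)=\sup_{s\in Z}I(s)=\sup_{s\in Z}\,(s-X(s))\le i_X(t).
\]
Thus $I=i_X$ and $W=w_X$ on $[0,T]$. After $T$ the workload falls to zero at unit rate, so
\begin{equation}\label{eq:path}
I(T)=i_X(T),\qquad O=w_X(T),\qquad\int_0^\infty W\,dt=\int_0^Tw_X\,dt+\frac{w_X(T)^2}{2}.
\end{equation}

Let $\xi_k=1_{\{T_k\le T\}}$. Let $d_k$ be the time from $\max(T_k,0)$ until patient $k$ enters service, with $d_k=0$ if $\xi_k=0$. An admitted patient contributes $\nu_k$ to $W$ for a time $d_k$, after which the contribution falls to zero at unit rate. Hence
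\[
\int_0^\infty Q\,dt=\sum_k(d_k+\xi_k\nu_k),\qquad
\int_0^\infty W\,dt=\sum_k\Big(d_k\nu_k+\frac{\xi_k\nu_k^2}{2}\Big).
\]
The pair $(\xi_k,d_k)$ is determined by the arrival times and the service times of the other patients, so it is independent of $\nu_k$. Also $d_k\le\sum_j\nu_j$ is integrable. Take expectations in both identities and eliminate $\sum_k\EE d_k$. Since $\EE\nu_k^2=\sigma^2+\mu^{-2}$ and $\EE N=\mu\,\EE X(T)$, we get
\[
\EE\int_0^\infty Q\,dt=\mu\,\EE\int_0^\infty W\,dt+\frac{1-\mu^2\sigma^2}{2}\,\EE X(T).
\]
Substituting this, $\EE N=\mu\,\EE X(T)$ and \eqref{eq:path} into \eqref{eq:qcp} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:fluid}]
All expectations below are finite by \eqref{eq:bounds}.

(i) Let $y=\EE Y\in\cX$. For $s\le t$ we have $\EE\, i_Y(t)\ge\EE(s-Y(s))^+\ge(s-y(s))^+$, so $\EE\, i_Y(t)\ge i_y(t)$. It follows that $\EE\, w_Y(t)\ge w_y(t)\ge0$, and then that $\EE[w_Y(T)^2]\ge w_y(T)^2$. Insert these three inequalities in \eqref{eq:Lambda}.

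(ii) Let $D^n=\big(2\int_0^T|Y^n-x|\,dt\big)^{1/2}$. By monotonicity, $\EE|Y^n(t)-x(t)|\le\EE Y^n(T)+x(T)$, which is bounded in $n$. Fubini's theorem and dominated convergence give $\EE[(D^n)^2]\to0$. By Lemma \ref{lm:idle}, for every $t\in[0,T]$,
\[
|i_{Y^n}(t)-i_x(t)|\le D^n,\qquad|w_{Y^n}(t)-w_x(t)|\le|Y^n(t)-x(t)|+D^n.
\]
So $Y^n(T)$, $i_{Y^n}(T)$ and $w_{Y^n}(T)$ converge in mean square, and $\int_0^Tw_{Y^n}\,dt$ converges in mean, to the corresponding quantities for $x$. The expectation of each term of \eqref{eq:Lambda} therefore converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We first show (i). If $A(T)=0$, then $X^n=H_A=0$ and the claim follows from \eqref{eq:scaled} and \eqref{eq:JA}. Otherwise $m^n\to\infty$. By right continuity, $G(u)\le s$ if and only if $u\le A(s)/A(T)$, so $G$ carries Lebesgue measure on $[0,1]$ to $dA/A(T)$. For each $t\in[0,T]$, \eqref{eq:X} and Lemma \ref{lm:riemann} give
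\[
\EE X^n(t)=\frac{m^n}{\mu^n}\cdot\frac1{m^n}\sum_{k=1}^{m^n}f_t\big(G(k/m^n)\big)\ \to\ \frac{A(T)}{\bar\mu}\int_0^1f_t(G(u))\,du=\frac{H_A(t)}{\bar\mu}.
\]
The summands of $X^n(t)$ are independent, so
\[
\operatorname{Var}X^n(t)\le m^n\big((\sigma^n)^2+(\mu^n)^{-2}\big)\to0.
\]
Lemma \ref{lm:fluid}(ii), together with \eqref{eq:scaled} and \eqref{eq:JA}, now gives (i).

We next show (ii). Let $x^n=\EE X^n$. By \eqref{eq:X}, $x^n=H_{A^n}/\bar\mu$ for the profile $A^n(t)=(\bar\mu/\mu^n)\sum_k1_{\{a_k^n\le t\}}$. Take $n$ so large that $\theta^n$ lies in the box $\Theta=\prod_{j=0}^3[\bar\theta_j/2,\,2\bar\theta_j]$. By \eqref{eq:scaled}, Lemma \ref{lm:fluid}(i) and \eqref{eq:JA},
\begin{equation}\label{eq:upper}
\bar\cJ^n(\mathbf a^n)\le\Lambda(x^n;\theta^n)\qquad\text{and}\qquad\Lambda(x^n;\bar\theta)=J(A^n)\le J^*.
\end{equation}
It remains to pass from $\theta^n$ to $\bar\theta$. By \eqref{eq:bounds}, for all $x\in\cX$ and $\theta\in\Theta$,
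\[
\Lambda(x;\theta)\le2\bar\theta_0\,x(T)-\frac{\bar\theta_1}{4}\big((x(T)-T)^+\big)^2.
\]
The right side is bounded above, so $-\bar c_iT=J(0)\le J^*<\infty$. It also tends to $-\infty$ as $x(T)\to\infty$, so there is a constant $M$ such that $\Lambda(x^n;\theta^n)\le J^*$ whenever $x^n(T)>M$. If instead $x^n(T)\le M$, then by \eqref{eq:bounds} the four quantities multiplying the $\theta_j$ in \eqref{eq:Lambda} are bounded by a constant $K$ depending only on $M$ and $T$. In either case \eqref{eq:upper} yields
\[
\bar\cJ^n(\mathbf a^n)\le J^*+K\sum_{j=0}^3|\theta_j^n-\bar\theta_j|,
\]
and the right side tends to $J^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zero}]
Given a profile $A$ and $0<\epsilon<T$, move the mass at $0$ to $\epsilon$ by setting $A_\epsilon(t)=A(t)-A(0)1_{\{t<\epsilon\}}$. By Assumption \ref{as:F}, as $\epsilon\downarrow0$,
\[
H_{A_\epsilon}(t)-H_A(t)=A(0)\big[F(t-\epsilon,\epsilon)-F(t,0)\big]\to A(0)\big[F(t-,0)-F(t,0)\big].
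\]
The limit is zero for all but countably many $t$. If $F(\cdot,0)$ is continuous at $T$, it is also zero for $t=T$. Lemma \ref{lm:fluid}(ii), applied to deterministic paths, then gives $J(A_\epsilon)\to J(A)$. Since $A_\epsilon(0)=0$, this shows that $J_0^*=J^*$.

Now let $F(t,a)=1_{\{t\ge T\}}$, and write $z=A(0)/\bar\mu$. Then $x=H_A/\bar\mu$ equals $z1_{\{t=T\}}$, so $i_x(t)=t$ and $w_x=x$. By \eqref{eq:JA},
\[
J(A)=-\bar c_iT+(\bar r\bar\mu-\bar c_o)z-\frac{\bar c_w\bar\mu}{2}z^2.
\]
Hence $J_0^*=-\bar c_iT$, while a small $z>0$ gives a larger value when $\bar r\bar\mu>\bar c_o$.
\end{proof}

\end{document}
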